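# An elementary proof of the characterization of total ill-posedness in linear semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear semi-infinite programming problem is totally ill-posed if it lies on the boundary of the set of consistent problems and on the boundary of the set of solvable problems. Hantoute and López characterized this property through the coefficients, for problems at finite distance from the first boundary. Their proof uses a formula for the subdifferential of a support function and three earlier stability theorems. We give a short proof that assumes none of these results and rests on separation and compactness in the Euclidean space. The index set is arbitrary and the coefficients may be unbounded.

One of the three alternatives in the original statement needs the hypothesis that the problem is consistent, which its proof uses but the statement omits. We show by an example that the statement fails without this hypothesis, and prove that it holds unchanged when the right-hand sides are bounded.

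**Key words.** Linear semi-infinite programming, total ill-posedness, consistency, solvability, recession cone.

**Mathematics Subject Classification:** 90C34, 90C31, 15A39, 52A20

## 1 Introduction

Let $T$ be a non-empty set, finite or infinite. We study the problems

$$
\pi:\quad \operatorname{Inf}\ \langle c,x\rangle\quad\text{s.t.}\quad \langle a_t,x\rangle\le b_t,\ t\in T, \tag{1}
$$

with $c,x,a_t\in\mathbb R^n$ and $b_t\in\mathbb R$. We abbreviate $p_t:=(a_t,b_t)$. These problems form a space $\Pi$ with the extended distance

$$
\delta(\pi,\pi'):=\max\Big\{\|c-c'\|,\ \sup_{t\in T}\|p_t-p_t'\|\Big\},
$$

where the norms are Euclidean. The set $\Pi_c$ consists of the *consistent* problems (those with a feasible point), and $\Pi_s$ of the *solvable* ones (those with an optimal solution). We also set

$$
\Gamma:=\Pi_c\cap\operatorname{bd}\Pi_c,\qquad \Pi_\infty:=\{\pi\in\Pi:\delta(\pi,\operatorname{bd}\Pi_c)=+\infty\}.
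$$

The elements of $(\operatorname{bd}\Pi_c)\cap(\operatorname{bd}\Pi_s)$ are called *totally ill-posed*.

The interior of $\Pi_c$ was described in [7], and its boundary in [1], following Renegar's work [10] on the distance to ill-posedness. In [2], total ill-posedness was reduced to conditions on the coefficients and to membership of $\operatorname{cl}\Gamma$. Sufficient conditions were given in [3]. Hantoute and López then described $\operatorname{cl}\Gamma$ by means of the coefficients [8, Proposition 4], and deduced their characterization of total ill-posedness [8, Proposition 5].

The proof in [8], which is the only one we know of, combines the theorems of [1], [2] and [7] with the subdifferential formula of [9]. Here that formula is replaced by one two-sided inequality, (7) below, and the Bolzano–Weierstrass theorem. What is needed from [1], [2] and [7] is also proved, by perturbations that translate all the vectors $p_t$ by a common vector. As a by-product, we estimate $\delta(\pi,\Gamma)$ within a factor $\sqrt2$.

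The statement of [8, Proposition 5] needs one amendment. Its first alternative is proved there for consistent problems only, and Example 1 shows that it is not sufficient in general. We prove the theorem with this hypothesis restored, and the alternative then becomes redundant. All references to [8] concern its manuscript version, which we have not compared with the journal text.

Section 2 fixes the notation and proves the required facts on $\operatorname{bd}\Pi_c$ and $\operatorname{bd}\Pi_s$. Section 3 contains the description of $\operatorname{cl}\Gamma$ (Proposition 1) and the main theorem (Proposition 2). Section 4 treats bounded right-hand sides and gives the example.

## 2 Preliminaries

We write $\operatorname{co}X$ for the convex hull of $X$, $X^\perp$ for its orthogonal space, and $X^\circ:=\{y:\langle y,z\rangle\le0\text{ for all }z\in X\}$. The recession cone of a closed convex set $X$ is $X_\infty$, the closed unit ball is $\mathbb B$, and $0_k$ is the origin of $\mathbb R^k$.

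Two textbook facts are used. First, an unbounded closed convex set contains a half-line [11, Theorem 8.4]. Second, if $X$ is a non-empty convex set with support function $h(z):=\sup_{p\in X}\langle p,z\rangle$, then by separation [11, Theorem 13.1]

$$
\begin{aligned}
p\in\operatorname{cl}X&\iff\langle p,z\rangle\le h(z)\text{ for all }z,\\
0\notin\operatorname{int}X&\iff h(z)\le0\text{ for some }z\ne0.
\end{aligned}\tag{2}
$$

With $\pi$ we associate the sets

$$
C:=\operatorname{co}\{p_t:t\in T\},\qquad H:=C+\mathbb R_+(0_n,1),\qquad Z^+:=\operatorname{co}\big(\{-a_t:t\in T\}\cup\{c\}\big),
$$

as well as the support function of $C$ and its domain,

$$
f(z):=\sup_{t\in T}\langle p_t,z\rangle,\qquad D:=\{z\in\mathbb R^{n+1}:f(z)<+\infty\}.
$$

The function $f$ is sublinear and lower semicontinuous, and (2) gives $(\operatorname{cl}C)_\infty=D^\circ$. For $x\in\mathbb R^n$ we put

$$
\hat x:=(x,-1),\qquad u_x:=\hat x/\|\hat x\|,
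$$

so that $x$ is feasible exactly when $f(u_x)\le0$.

Objects attached to $\pi'$ or $\pi^k$ carry the same superscript. If $\eta:=\delta(\pi,\pi')$ is finite, then

$$
f-\eta\|\cdot\|\le f'\le f+\eta\|\cdot\|,\quad\text{so that}\quad D'=D\ \text{ and }\ (\operatorname{cl}C')_\infty=(\operatorname{cl}C)_\infty. \tag{3}
$$

Finally, in the spirit of [10] and [1], we measure inconsistency by

$$
m(\pi):=\min\{f(z):\|z\|=1,\ z_{n+1}\le0\}.
$$

The minimum is attained by lower semicontinuity.

In the next lemma, the criterion in terms of $H$ is due to [1], and statement (iii) to [7].

**Lemma 1** *Let $\pi$ be at finite distance from a consistent problem, as happens if $\pi\in\Pi_c$ or $\pi\notin\Pi_\infty$. Then:*

(i) *$\pi\in\operatorname{bd}\Pi_c\iff m(\pi)=0\iff 0_{n+1}\in\operatorname{bd}H$.*

(ii) *If $f(u_x)=m(\pi)$, then $m(\pi)u_x\in\operatorname{cl}C$.*

(iii) *$\pi\in\Gamma$ if and only if $\pi$ is consistent and $0_{n+1}\in\operatorname{cl}C$.*

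**Proof.** By (3), there is $w$ with $f(\hat w)<+\infty$, so $m:=m(\pi)$ is finite. Let $z_0$ attain this minimum. For $s>0$, the vector $z_0+s\hat w$ is a positive multiple of some $u_x$, and $f(z_0+s\hat w)\le m+sf(\hat w)$. Letting $s\downarrow0$ we get

$$
m(\pi)=\inf_{x\in\mathbb R^n}f(u_x). \tag{4}
$$

(i) By (4), $m<0$ implies consistency and $m>0$ implies inconsistency. By (3), both inequalities persist under small perturbations. Hence $\pi\in\operatorname{bd}\Pi_c$ forces $m=0$.

Conversely, let $m=0$ and $s>0$. The problem $\pi'$ with coefficients $p_t-sz_0$ is consistent, because $m(\pi')\le-s$. The problem with coefficients $(a_t,b_t-s)$ is inconsistent, because $f(\hat x)+s>0$ for all $x$. Thus $\pi\in\operatorname{bd}\Pi_c$.

The support function of $H$ equals $f$ where $z_{n+1}\le0$, and $+\infty$ elsewhere. By (2), $0_{n+1}\in\operatorname{cl}H$ means $m\ge0$, and $0_{n+1}\notin\operatorname{int}H$ means $m\le0$.

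(ii) For any $z$ and small $s>0$, the last coordinate of $u_x+sz$ is negative. Therefore

$$
m+sf(z)\ge f(u_x+sz)\ge m\|u_x+sz\|=m+s\langle mu_x,z\rangle+O(s^2).
$$

Hence $f(z)\ge\langle mu_x,z\rangle$, and (2) applies.

(iii) Let $x$ be feasible, so that $m\le f(u_x)\le0$. If $m=0$, then (ii) gives $0_{n+1}\in\operatorname{cl}C$. If $0_{n+1}\in\operatorname{cl}C$, then $f\ge0$ and so $m=0$. Now use (i). ■

The second lemma is [2, Theorem 3], which we prove directly. The smooth penalty in the last step is the usual finite-dimensional substitute for Ekeland's principle [6].

**Lemma 2** *A problem $\pi\in\operatorname{bd}\Pi_c$ belongs to $\operatorname{bd}\Pi_s$ if and only if $0_n\in\operatorname{bd}Z^+$ or $\pi\in\operatorname{cl}\Gamma$.*

**Proof.** Since $\Pi_s\subset\Pi_c$, we have $\pi\notin\operatorname{int}\Pi_s$, so $\pi\in\operatorname{bd}\Pi_s$ means $\pi\in\operatorname{cl}\Pi_s$. By Lemma 1(i), $f(\hat x)\ge0$ for all $x$, and $0_{n+1}\in\operatorname{cl}H$. Dropping the last coordinate gives $0_n\in\operatorname{cl}Z^+$. By (2), the condition $0_n\in\operatorname{bd}Z^+$ therefore means that some unit vector $d$ satisfies

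$$
\langle a_t,d\rangle\le0\le\langle c,d\rangle\quad\text{for all }t\in T. \tag{5}
$$

*Necessity.* Let $\pi^k\to\pi$ be solvable problems, with feasible sets $F^k$. If $F^k$ is unbounded, it contains a half-line, whose unit direction $d_k$ satisfies (5) for $\pi^k$. If this happens for infinitely many $k$, any cluster point of $(d_k)$ satisfies (5) for $\pi$.

Otherwise $F^k$ is compact for large $k$. The lower semicontinuous function $x\mapsto f^k(u_x)$ is non-positive on $F^k$ and positive elsewhere, so it attains its infimum at some $x_k$. By (4), this infimum is $m_k:=m(\pi^k)$. Subtract $m_ku_{x_k}$ from every $p_t^k$. The new problem has $x_k$ as a feasible point, and so lies in $\Gamma$ by Lemma 1(ii) and (iii). Since $m_k\to m(\pi)=0$ by (3), we obtain $\pi\in\operatorname{cl}\Gamma$.

*Sufficiency.* Suppose first that $\pi\in\Gamma$, and let $\bar x$ be feasible. For $s>0$, subtract $s(c,\langle c,\bar x\rangle)$ from every $p_t$. The constraints become $f(\hat x)\le s\langle c,x-\bar x\rangle$. They hold at $\bar x$ and imply $\langle c,x-\bar x\rangle\ge0$, so $\bar x$ is optimal. Thus $\Gamma\subset\operatorname{cl}\Pi_s$, and so $\operatorname{cl}\Gamma\subset\operatorname{cl}\Pi_s$.

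Suppose now that (5) holds. For $s>0$ put $c':=c+sd$, so that $\langle c',d\rangle>0$, and subtract $s(c',0)$ from every $p_t$. The feasible set becomes

$$
F=\{x:f(\hat x)\le s\langle c',x\rangle\}.
$$

Take $w$ with $f(\hat w)<+\infty$. By (5), $w+kd\in F$ for large $k$. Moreover $\langle c',x\rangle\ge0$ on $F$. Hence the smooth function $\varphi(x):=\langle c',x\rangle+s\|\hat x\|$ attains its minimum on the closed convex set $F$, say at $\bar x$. Then $\bar x$ also minimizes $\langle\nabla\varphi(\bar x),\cdot\rangle$ on $F$, and $\|\nabla\varphi(\bar x)-c\|\le2s$. Letting $s\downarrow0$ gives $\pi\in\operatorname{cl}\Pi_s$. ■

## 3 Characterization of total ill-posedness

For $\varepsilon>0$ and $x\in\mathbb R^n$, let

$$
T_\varepsilon(x):=\{t\in T:|\langle p_t,u_x\rangle|\le\varepsilon\}.
$$

We call $x$ an *$\varepsilon$-certificate* for $\pi$ if it satisfies the two conditions of [8, Proposition 4]:

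(C1) $\langle p_t,u_x\rangle\le\varepsilon$ for all $t\in T$;

(C2) $0_{n+1}\in\operatorname{co}\{p_t:t\in T_\varepsilon(x)\}+\big((\operatorname{cl}C)_\infty\cap\{u_x\}^\perp\big)+\varepsilon\mathbb B$.

For inconsistent $\pi\in\operatorname{bd}\Pi_c$, the last assertion of the following result is [8, Proposition 4].

**Proposition 1** *Let $\pi\in\Pi$ and $\varepsilon>0$.*

(i) *If $\delta(\pi,\Gamma)<\varepsilon$, then $\pi$ has an $\varepsilon$-certificate.*

(ii) *If $\pi$ has an $\varepsilon$-certificate, then $\delta(\pi,\Gamma)\le\sqrt2\,\varepsilon$.*

*Consequently, $\pi\in\operatorname{cl}\Gamma$ if and only if $\pi$ has an $\varepsilon$-certificate for every $\varepsilon>0$.*

**Proof.** (i) Choose $\pi'\in\Gamma$ with $\eta:=\delta(\pi,\pi')<\varepsilon$, and a feasible point $x$ of $\pi'$. Write $u:=u_x$, and let $S:=T_\varepsilon(x)$ be computed for $\pi$. From $f'(u)\le0$ we get $\langle p_t,u\rangle\le\eta$ for all $t$, which gives (C1). For $t\notin S$ we must then have $\langle p_t,u\rangle<-\varepsilon$, so that

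$$
\langle p_t',u\rangle<-(\varepsilon-\eta)\quad\text{for all }t\notin S. \tag{6}
$$

By Lemma 1(iii), there are convex combinations $q_k$ of the $p'_t$ that tend to $0_{n+1}$. Let $\theta_k$ be the total weight that $q_k$ gives to the indices outside $S$. By (6) and $f'(u)\le0$, we have $\langle q_k,u\rangle\le-\theta_k(\varepsilon-\eta)$, so $\theta_k\to0$. For large $k$, divide $q_k$ by $1-\theta_k$ and separate the indices in $S$ from the others. This yields

$$
y_k+v_k\to0_{n+1},\qquad y_k\in\operatorname{co}\{p'_t:t\in S\},\qquad v_k\in\tau_kC',
$$

where $\tau_k:=\theta_k/(1-\theta_k)\to0$. Hence, for every $z\in D=D'$,

$$
\langle y_k+v_k,z\rangle-f'(z)\ \le\ \langle v_k,z\rangle\ \le\ \tau_kf'(z). \tag{7}
$$

Let $P$ be the orthogonal projection onto the linear span of $D$. Since $D$ contains a basis of this span, (7) shows that $(Pv_k)$ is bounded. Passing to a subsequence, we have $Pv_k\to v$, and (7) gives

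$$
-f'(z)\le\langle v,z\rangle\le0\quad\text{for all }z\in D.
$$

As $f'(u)\le0$, it follows that $v\in D^\circ\cap\{u\}^\perp$. The vector $r_k:=v+(v_k-Pv_k)$ lies in the same cone, because $v_k-Pv_k$ is orthogonal to $D$ and $u\in D$.

Now $y_k+r_k\to0_{n+1}$, so $\|y_k+r_k\|\le\varepsilon-\eta$ for some $k$. Replacing each $p'_t$ by $p_t$ moves $y_k$ by at most $\eta$. Since $D^\circ=(\operatorname{cl}C)_\infty$, this proves (C2).

(ii) Let $x$ be an $\varepsilon$-certificate, $u:=u_x$ and $S:=T_\varepsilon(x)$. Write $y+v+e=0_{n+1}$, with the three terms taken in order from the three sets in (C2). Let $Q$ be the orthogonal projection onto $\{u\}^\perp$. As in [8, (9)], define $\pi'$ by $c':=c$ and

$$
p'_t:=Q(p_t+e)\ \text{ if }t\in S,\qquad p'_t:=p_t\ \text{ if }t\notin S.
$$

For $t\in S$, the difference $p'_t-p_t=Qe-\langle p_t,u\rangle u$ is a sum of two orthogonal vectors of norm at most $\varepsilon$. Thus $\delta(\pi,\pi')\le\sqrt2\,\varepsilon$.

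The point $x$ is feasible for $\pi'$, because $\langle p'_t,u\rangle$ vanishes on $S$ and, by (C1), is less than $-\varepsilon$ outside $S$. Finally, $-v=Q(y+e)\in C'$, while $v\in(\operatorname{cl}C')_\infty$ by (3). Hence $0_{n+1}=-v+v\in\operatorname{cl}C'$, and $\pi'\in\Gamma$ by Lemma 1(iii). ■

**Remark 1** The fact that the constraints far from being active carry vanishing weight appears in [8, Lemma 1], where it serves to derive sufficient conditions. Small weights on non-active functions also occur in the subdifferential formulas of [4] and [5]. The step added here is (7), which shows that the weighted remainder $v_k$ approaches the cone in (C2), even if it is unbounded.

We can now prove the main theorem. The conditions are labelled as in [8, Proposition 5].

**Proposition 2** *For $\pi\in\Pi\setminus\Pi_\infty$, consider the conditions:*

(a) $0_{n+1}\in\operatorname{bd}H$;

(b) $0_{n+1}\in\operatorname{cl}C$;

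(c) $0_n\in\operatorname{bd}Z^+$;

(d) *$\pi$ has an $\varepsilon$-certificate for every $\varepsilon>0$.*

*The following statements are equivalent:*

(i) *$\pi$ is totally ill-posed.*

(ii) *At least one of the pairs $\{(a),(c)\}$ and $\{(a),(d)\}$ holds.*

(iii) *At least one of $\{(a),(b),\ \pi\in\Pi_c\}$, $\{(a),(c)\}$ and $\{(a),(d)\}$ holds.*

**Proof.** Condition (a) means $\pi\in\operatorname{bd}\Pi_c$ by Lemma 1(i), and (d) means $\pi\in\operatorname{cl}\Gamma$ by Proposition 1. So Lemma 2 gives the equivalence of (i) and (ii). A consistent problem satisfying (b) lies in $\Gamma$ by Lemma 1(iii), and hence satisfies (d). Thus (ii) and (iii) are equivalent. ■

## 4 Sufficiency of conditions (a) and (b)

In [8, Proposition 5], statement (iii) appears without the requirement $\pi\in\Pi_c$. That wording is correct when the right-hand sides are bounded, and in particular when $T$ is finite. This case is known; see [2], [3] and [8, Corollary 3 and Proposition 7].

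**Corollary 1** *Assume that $\sup_{t\in T}|b_t|<+\infty$. Then $\pi$ is totally ill-posed if and only if at least one of the pairs $\{(a),(b)\}$, $\{(a),(c)\}$ and $\{(a),(d)\}$ holds.*

**Proof.** Setting all the $b_t$ and one of the $a_t$ equal to zero produces a problem in $\Gamma$, by Lemma 1(iii). Hence $\pi\notin\Pi_\infty$. In view of Propositions 1 and 2, it suffices to show that an inconsistent $\pi$ satisfying (a) and (b) lies in $\operatorname{cl}\Gamma$.

For such a problem $m(\pi)=0$, and inconsistency forces the minimizer to have the form $(d,0)$. So $\|d\|=1$ and $\langle a_t,d\rangle\le0$ for all $t$. For $s>0$, define $\pi'$ by $c':=c$ and $p'_t:=(a_t+sb_td,\ b_t)$. The point $d/s$ is feasible for $\pi'$. Since $C'$ is a linear image of $C$, (b) gives $0_{n+1}\in\operatorname{cl}C'$. Therefore $\pi'\in\Gamma$, and $\delta(\pi,\pi')=s\sup_t|b_t|\to0$ as $s\downarrow0$. ■

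For unbounded right-hand sides, (a) and (b) do not imply total ill-posedness, even with one variable.

**Example 1** Let $T=\{0,1,2,\dots\}$, and consider in $\mathbb R$ the problem

$$
\pi:\quad\operatorname{Inf}\ (-x)\quad\text{s.t.}\quad 0x\le-1,\qquad -x\le k,\ \ k=1,2,\dots
$$

It is inconsistent, and it becomes consistent when its first constraint is replaced by $-sx\le-1$ with $s>0$. So $\pi\in\operatorname{bd}\Pi_c$, and in particular $\pi\notin\Pi_\infty$. Condition (a) holds by Lemma 1(i). Condition (b) holds because

$$
\frac{k}{k+1}(0,-1)+\frac1{k+1}(-1,k)=\Big(-\frac1{k+1},\,0\Big)\longrightarrow0_2.
$$

Now let $\delta(\pi,\pi')\le1/4$, and suppose that $\pi'$ has a feasible point $x$. From $a'_0x\le-3/4$ and $|a'_0|\le1/4$ we get $|x|\ge3$. From $a'_1\le-3/4$ and $a'_1x\le5/4$ we see that $x\le-3$ is impossible. Hence $x\ge3$ and $a'_0<0$.

Thus $c'$ and all the $a'_t$ are negative. Every point to the right of $x$ is then feasible, and $\pi'$ is unbounded. No solvable problem lies within distance $1/4$ of $\pi$, so $\pi$ is not totally ill-posed.
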